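# A Short Proof of Local Convergence for the Memoryless Augmented Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local convergence theorem of Dennis, Sheng and Vu for their memoryless BFGS and DFP augmentations of the Gauss-Newton method. The assumptions are a Lipschitz Jacobian, full column rank at a stationary point, and the usual Gauss-Newton bound on the residual term there. Convergence is locally q-linear, and it is q-quadratic when the residual is zero. A single estimate covers both updates and all three secant equations. It gives every linear rate asserted in the original theorem and does not need that theorem's convexity hypothesis.

**Key words**

Nonlinear least squares, Gauss-Newton method, BFGS update, DFP update, local convergence.

## 1. Introduction

The Gauss-Newton method for nonlinear least squares discards the second-order part of the Hessian, and secant updates offer an inexpensive substitute for that part. NL2SOL, Dennis, Gay and Welsch (1981), accumulates a substitute over many iterations. Al-Baali and Fletcher (1983) and Dennis, Sheng and Vu (1985) consider applying just one update to the current Gauss-Newton matrix. The latter authors scale the new secant information by a parameter no larger than the norm of the gradient. Their main result, Theorem 3.4 of their report, says that the resulting methods keep the local convergence guarantee of Gauss-Newton. Their proof is the only one we know of. It estimates three secant vectors separately and then gives one induction step for BFGS and another for DFP.

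Our proof rests on one observation: every augmentation is at most a constant times the current error in norm. It therefore affects the next error only to second order, and the usual Gauss-Newton argument goes through.

That usual argument is found in Dennis (1977) and in Dennis and Schnabel (1983, Section 10.2). The latter also treats a Levenberg-Marquardt term of the order of the gradient. Expressing an update through the defect in the secant equation is standard as well; see Dennis and Moré (1977) and, for a common form of BFGS and DFP, Dennis, Martínez and Tapia (1989). Ferreira, Gonçalves and Oliveira (2010) analyze general approximations of the Gauss-Newton matrix. They take the quality of the approximation as a hypothesis, and their residual condition in the Lipschitz case is more restrictive than the one used here. Our contribution is to reduce the theorem to these familiar ideas. The proof invokes none of the cited results.

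Section 2 defines the methods and writes the two updates as one formula. Section 3 proves the theorem. Section 4 compares the proof with the original.

## 2. The Augmented Iteration.

Let $F:D\subset\mathbf R^n\to\mathbf R^m$ have Jacobian $J$. Put $\phi=\frac12F^TF$ and $A=J^TJ$, so that $\nabla\phi=J^TF$. Subscripts indicate the point of evaluation; for example, $A_c=A(x_c)$ and $F_*=F(x_*)$. All norms are $l_2$ norms, and $N(x;\epsilon)$ is the closed ball of radius $\epsilon$ about $x$.

Given the current iterate $x_c$ and the previous iterate $x_-$, set $s=x_c-x_-$ and choose

$$0\le\alpha\le\min\{1,\|J_c^TF_c\|\}.\tag{2.1}$$

Set $y=A_cs+d$, where $d$ is any one of

$$\alpha J_c^T(F_c-F_-),\qquad \alpha(J_c^TF_c-J_-^TF_-),\qquad \alpha(J_c-J_-)^TF_c.\tag{2.2}$$

The augmentation $S_c$ is either zero, which gives the Gauss-Newton step, or one of the symmetric matrices

$$S_c^{BFGS}=\frac{yy^T}{s^Ty}-\frac{A_css^TA_c}{s^TA_cs},\qquad
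S_c^{DFP}=\frac{dy^T+yd^T}{s^Ty}-\frac{(s^Td)\,yy^T}{(s^Ty)^2}.\tag{2.3}$$

The next iterate is

$$x_+=x_c-H_c^{-1}J_c^TF_c,\qquad H_c=A_c+S_c.\tag{2.4}$$

The first step uses $S_c=0$. We also take $S_c=0$ if $s=0$; in Theorem 3.2 this can happen only after the solution has been reached exactly. All choices may change from step to step.

Put $z=A_cs$ for BFGS and $z=y$ for DFP. When $s^Ty$ and $s^Tz$ are nonzero, both formulas in (2.3) read

$$S_c=\frac{dy^T+zd^T}{s^Ty}-\frac{(s^Td)\,zz^T}{(s^Ty)(s^Tz)}.\tag{2.5}$$

For DFP this is the definition. For BFGS we have $y=z+d$, and (2.5) follows from

$$yy^T=dy^T+zd^T+zz^T,\qquad \frac1{s^Ty}-\frac1{s^Tz}=-\frac{s^Td}{(s^Ty)(s^Tz)}.$$

## 3. Local Convergence.

We first bound the augmented matrix and then prove the theorem.

**Lemma 3.1.** Let $F$ be continuously differentiable on an open convex set $D$, with $J$ Lipschitz continuous on $D$. Let $x_*\in D$ satisfy $J_*^TF_*=0$, and let $A_*$ have smallest eigenvalue $\lambda_*>0$. Then there are $\delta,C>0$ such that, for all $x_c,x_-\in N(x_*;\delta)$ and all choices in Section 2, the matrix $H_c$ is well defined and

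$$\|H_c-A_*\|\le C\|x_c-x_*\|.\tag{3.1}$$

**Proof.** We work inside a fixed closed ball about $x_*$ contained in $D$. On this ball $F$ and $J$ are bounded and Lipschitz, and hence so are $J^TF$ and $A$. Here and in the next proof, $O(\tau)$ denotes a quantity of norm at most a constant times $\tau$, where the constant depends only on $F$, $x_*$ and the fixed ball.

Let $t=\|x_c-x_*\|$. Since $A_c=A_*+O(t)$, it suffices to show that, for $s\ne0$, the matrix (2.5) is defined and is $O(t)$.

By (2.1), $\alpha\le\|J_c^TF_c-J_*^TF_*\|=O(t)$. Each vector that multiplies $\alpha$ in (2.2) is $O(\|s\|)$. Therefore

$$d=O(t\|s\|),\qquad y=A_*s+O(t\|s\|),\qquad z=A_*s+O(t\|s\|).$$

In particular, $y$ and $z$ are $O(\|s\|)$. Since $s^TA_*s\ge\lambda_*\|s\|^2$, both $s^Ty$ and $s^Tz$ are at least $\frac12\lambda_*\|s\|^2$ once $\delta$ is small enough. Substitution in (2.5) gives

$$S_c=\frac{O(t\|s\|^2)}{\|s\|^2}+\frac{O(t\|s\|^4)}{\|s\|^4}=O(t).\qquad\blacksquare$$

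**Theorem 3.2.** Under the hypotheses of Lemma 3.1, suppose that $0\le\gamma_*<\lambda_*$ and

$$\|[J(x)-J_*]^TF_*\|\le\gamma_*\|x-x_*\|\qquad\text{for all }x\in D.\tag{3.2}$$

Then for each $r\in(\gamma_*/\lambda_*,1)$ there is an $\epsilon>0$ with the following property. For every $x_0\in N(x_*;\epsilon)$ and every sequence of choices in Section 2, the iterates are well defined, converge to $x_*$, and satisfy

$$\|x_{k+1}-x_*\|\le r\|x_k-x_*\|,\qquad k=0,1,2,\dots.\tag{3.3}$$

If $\gamma_*=0$ or $F_*=0$, the convergence is at least q-quadratic.

**Proof.** Take $\delta$ and $C$ from Lemma 3.1. Let $x_c,x_-\in N(x_*;\delta)$, and put $e=x_c-x_*$ and $t=\|e\|$. Since $J$ is Lipschitz, $J_c=J_*+O(t)$ and

$$F_c-F_*=\int_0^1J(x_*+\theta e)\,e\,d\theta=J_*e+O(t^2).$$

Because $J_*^TF_*=0$, it follows that

$$J_c^TF_c=J_c^T(F_c-F_*)+(J_c-J_*)^TF_*=A_*e+(J_c-J_*)^TF_*+O(t^2).$$

By (3.1), $H_ce=A_*e+O(t^2)$. Subtracting, and enlarging $C$ if necessary, we get

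$$\|H_ce-J_c^TF_c\|\le\|(J_c-J_*)^TF_*\|+Ct^2.\tag{3.4}$$

Since $r>\gamma_*/\lambda_*$, we can choose $\epsilon\in(0,\delta]$ so that

$$C\epsilon<\lambda_*\qquad\text{and}\qquad\frac{\gamma_*+C\epsilon}{\lambda_*-C\epsilon}\le r.$$

Suppose $t\le\epsilon$. By (3.1), the eigenvalues of the symmetric matrix $H_c$ are at least $\lambda_*-C\epsilon>0$. Thus $x_+$ exists, and $x_+-x_*=H_c^{-1}(H_ce-J_c^TF_c)$. By (3.4) and (3.2),

$$\|x_+-x_*\|\le\frac{\gamma_*t+Ct^2}{\lambda_*-C\epsilon}\le rt.\tag{3.5}$$

This includes the first step, where $S_c=0$. By induction, every iterate exists, lies in $N(x_*;\epsilon)$ and satisfies (3.3), so $x_k\to x_*$. Also, (3.3) shows that $x_{k+1}=x_k$ only if $x_k=x_*$, as claimed in Section 2.

If $\gamma_*=0$ or $F_*=0$, the first term on the right of (3.4) vanishes. Then (3.5) holds with numerator $Ct^2$, which is q-quadratic convergence. $\blacksquare$

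## 4. Comparison with the Original Proof.

In this section, the prefix DSV refers to the 1985 report of Dennis, Sheng and Vu. We have not compared the text of its 1988 journal version.

DSV Theorem 3.4 assumes that $\phi$ is convex on $D$ and that $x_*$ is its only local minimizer. We use only the consequence $J_*^TF_*=0$. The other hypotheses, the methods and the conclusions are the same, so Theorem 3.2 contains that theorem in full. Both results require (2.1), and neither covers the constant choice $\alpha=1$.

The original proof uses three lemmas and eight auxiliary constants $\gamma_1,\dots,\gamma_8$. It makes nine estimates for the secant vectors, DSV (3.11a)–(3.13c). It then treats BFGS through the inverse update formula and DFP through a product formula, using the norm of an oblique projector in both cases. Here the identity (2.5) and Lemma 3.1 replace this case analysis, and the one inequality (3.5) serves for Gauss-Newton, BFGS and DFP steps.

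The shorter argument also avoids two defects in the report's proof.

(1) The DFP step there uses the bound $\|H_k^{-1}\|\le2/\lambda_*$. The radius is accordingly required to be less than a positive multiple of $r-2\gamma_*/\lambda_*$. As written, that argument reaches only $r>2\gamma_*/\lambda_*$, whereas (3.5) gives the whole stated range.

(2) DSV (3.13c) uses convexity to conclude that $s^Ty\ge s^TA_cs$ for the third choice in (2.2). This inequality can fail. Lemma 3.1 needs only the size of $s^Td$, not its sign.

One example illustrates both points. Take $F(x)=(x,\,1-x^2/4)^T$ on $D=(-1,1)$. Then $\phi(x)=\frac12+\frac14x^2+\frac1{32}x^4$ is strictly convex, $x_*=0$, $\lambda_*=1$, and the least admissible $\gamma_*$ is $\frac12$. No $r<1$ exceeds $2\gamma_*/\lambda_*$. For the third choice in (2.2),

$$s^Ty-s^TA_cs=-\tfrac12\alpha s^2\,(1-x_c^2/4),$$

which is negative whenever $\alpha>0$ and $s\ne0$. Theorem 3.2 applies to this problem with every $r\in(\frac12,1)$.
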